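# How many coordinates does it take to lift the trace norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted coordinate descent rewrites trace-norm regularization as ℓ₁ regularization over infinitely many coordinates. We ask how small such a lift can be if its coordinates may be arbitrary matrices, may be tied by linear constraints, and need only reproduce the trace norm up to a constant factor. For d×k matrices, we prove that the logarithm of the least size is Θ(min{d,k} + log dk), for every fixed factor. For n×n matrices and factor α, our lower bound is exp(cn/α⁴). It holds even if the lift only has to preserve Gaussian complexity. The best previous bound for a constant factor was exp(cn^{1/3}).

## 1 Introduction

The trace norm is a standard convex regularizer in multi-class and multi-task learning, and its main computational cost is the singular-value decomposition (SVD). Dudík, Harchaoui and Malick [1] avoid the SVD by *lifting*. They give each normalized rank-one matrix its own nonnegative coordinate, so that the penalty becomes the sum of the coordinates. There are then uncountably many coordinates.

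Can the lift be made small? A dictionary of polynomial size is easily ruled out, but this does not settle the question. The group-lasso norm, also treated in [1, App. D], has uncountably many atoms and needs an exponential dictionary too. Yet it has an accurate lift of linear size once the coordinates may satisfy linear constraints [4, 5]. If the trace norm had a lift of moderate size, low-rank learning would reduce to a generalized lasso with a fixed penalty matrix.

We show that every constant-factor lift of the trace norm is exponential in the shorter side of the matrix, and that the longer side costs only a polynomial factor. Earlier lower bounds, due to Fawzi [2] and to Song and Parrilo [3], had exponent n^{1/3}. Both papers leave open whether that exponent is tight. The correct exponent is n.

The proof tests a lift against Gaussian vectors with a formal correlation larger than one. This test is a signed measure. We study the nonnegative product function on which it is most negative, and show that the value there is exponentially small.

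Sec. 2 defines finite lifts. Sec. 3 states the bounds and describes the method, and Sec. 4 gives two consequences. All proofs are in the appendix.

## 2 Finite lifts of the trace norm

### 2.1 The learning problem

We write $\|W\|_{\sigma,1}$ for the trace norm, $\|W\|_{\sigma,\infty}$ for the largest singular value, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants that may change between occurrences. Given a smooth convex loss $\phi\ge0$, the problem is

$$\min_{W\in\mathbb R^{d\times k}}\ \lambda\|W\|_{\sigma,1}+\phi(W).\tag{1}$$

Throughout, $n=\min\{d,k\}$.

### 2.2 Lifts

A *lift of size $N$* consists of matrices $M_1,\dots,M_N$, costs $\kappa\in\mathbb R^N_+$, and a linear subspace $\mathcal V\subseteq\mathbb R^N$. With $W_\theta=\sum_i\theta_iM_i$, the lifted problem is

$$\min_{\theta\in\mathcal V,\ \theta\ge0}\ \lambda\langle\kappa,\theta\rangle+\phi(W_\theta).\tag{2}$$

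This amounts to regularizing by the gauge

$$\Omega(W)=\min\{\langle\kappa,\theta\rangle:\ \theta\in\mathcal V,\ \theta\ge0,\ W_\theta=W\}.$$

Keeping finitely many of the coordinates of [1] gives a lift with $\mathcal V=\mathbb R^N$. A general subspace also covers penalties $\|L(W)\|_1$ with $L$ linear, along with their sums, maxima and infimal convolutions.

### 2.3 Quality of a lift

A lift has *distortion at most $\alpha$* if $\Omega\le\|\cdot\|_{\sigma,1}\le\alpha\Omega$. This is exactly the condition under which (2) approximates (1).

**Proposition 2.1.** *A lift has distortion at most $\alpha$ if and only if, for all $\phi$ and $\lambda>0$, the optimal values satisfy $\mathrm{val}(2)\le\mathrm{val}(1)\le\alpha\,\mathrm{val}(2)$.*

A weaker requirement is that the lift control capacity as well as the trace norm does. Let $\Omega^\circ(G)=\sup\{\langle G,W\rangle:\Omega(W)\le1\}$. The *Gaussian complexity* of the lift is $\mathcal G(\Omega)=\mathbb E\,\Omega^\circ(G)$, where $G$ has independent standard normal entries. For $n\times n$ matrices, $\mathbb E\|G\|_{\sigma,\infty}\le2\sqrt n$, so distortion at most $\alpha$ implies $\mathcal G(\Omega)\le2\alpha\sqrt n$.

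## 3 The size of a lift

### 3.1 Upper and lower bounds

Let $N_\alpha(d,k)$ be the least size of a lift with distortion at most $\alpha$. Standard tools give an upper bound: use a net on the shorter side of the matrix and embed the longer side into ℓ₁.

**Proposition 3.1.** *For each $\alpha>1$ there is $C_\alpha$ such that $N_\alpha(d,k)\le dk\exp(C_\alpha n)$. For $\alpha\ge4$, we have $N_\alpha(d,k)\le Cdk\exp(Cn/\alpha^2)$.*

Our main result is the lower bound.

**Theorem 3.2.** *Let $\alpha\ge1$. If a lift of size $N$ on $\mathbb R^{n\times n}$ satisfies $\Omega\le\|\cdot\|_{\sigma,1}$ and $\mathcal G(\Omega)\le\alpha\sqrt n$, then*

$$N\ge\exp(cn/\alpha^4).$$

Together, the two bounds answer the question of the title.

**Theorem 3.3.** *For every fixed $\alpha>1$,*

$$\log N_\alpha(d,k)=\Theta\big(\min\{d,k\}+\log dk\big).$$

### 3.2 A correlation larger than one

Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $v\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$ be standard Gaussian, all three independent. Let $H_\gamma$ be the orthonormal Hermite polynomials on $\mathbb R^n$. For $A\ge1$ and an integer $D\ge1$, define

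$$\mathcal B(S)=\mathbb E\Big[S(u,v,G)\sum_{|\gamma|\le D}A^{|\gamma|}H_\gamma(v)H_\gamma(Gu)\Big],$$

where $|\gamma|$ is the degree. If $A$ were less than 1 and the sum were not truncated, $\mathcal B$ would be the expectation under which $v$ and $Gu$ have correlation $A$. We use $A>1$, so $\mathcal B$ is not positive. It is nevertheless almost positive on products $f(u,v)g(G)$.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that the following holds whenever $24\le D\le c_0n/A^4$. All square-integrable $f(u,v)$ and $g(G)$ satisfy $|\mathcal B(fg)|\le\|f\|_2\|g\|_2$. If moreover $f,g\ge0$, then*

$$\mathcal B(fg)\ge-2^{-D/4}\|f\|_2\|g\|_2 .$$

A lift of size $N$ writes $\Omega(vu^\top)\Omega^\circ(G)-v^\top Gu$ as a sum of $N$ nonnegative products. For $A=6\alpha$, the value of $\mathcal B$ on this function is strongly negative, and Theorem 3.2 follows.

The proof of Theorem 3.4 has three parts.

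1. We take the most negative pair $(f,g)$, with value $-\delta$. Second-order optimality then bounds $\mathcal B$ by $\delta$ in absolute value on all normalized products supported where $f$ and $g$ are positive.
2. The gradients of $f$ and $g$ are supported there. Integration by parts gives an identity in which $A$ appears only as a multiplier of inner products $\langle a,u\rangle$, where $a$ is a row of $\nabla g$.
3. Outside an exponentially rare event, $|\langle a,u\rangle|\le\varepsilon|a|/2$, where $\varepsilon$ is a small multiple of $1/A$. A sequential estimator represents $2\varepsilon|a|-\langle a,u\rangle$ as a mixture of nonnegative products. This cancels the factor $A$ and forces $\delta$ to be tiny.

### 3.3 Previous bounds

**Polyhedral approximation.** Fawzi [2, Thm. 2] proves that a polytope containing the unit-trace positive semidefinite matrices, with at most twice their Gaussian width, has extension complexity at least $\exp(cn^{1/3})$. Song and Parrilo [3, Thm. 3] obtain $\exp(c(n/\alpha^2)^{1/3})$ for factor $\alpha$. These are the closest results. Fawzi's other bound, $\exp(c\sqrt n)$, and the exponential bound of [7] concern much finer notions of approximation.

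**Communication complexity.** The argument of [2] draws on Klartag and Regev [8]. Raz's protocol [9] estimates $v^\top Ou$, for unit vectors and orthogonal $O$, to constant accuracy with $O(\sqrt n)$ bits. This is an obstacle to any argument that tolerates constant entrywise errors. Our proof uses the fact that a lift gives an exact factorization.

**Constraint satisfaction.** The method of Kothari, Meka and Raghavendra [10] gives weakly exponential bounds for linear programs. The stronger recent bounds of [11, 12] apply to semidefinite programs as well, whereas the trace norm has a small semidefinite description.

**Sources of the method.** The passage from lifts to factorizations is due to Yannakakis [6]. Testing a factorization with a signed measure is the hyperplane separation method; see [13]. Truncating a planted density by degree is borrowed from pseudo-calibration [14]. The second-order step is a function-space version of Diananda's lemma [15], which says that a copositive form with a strictly positive zero is positive semidefinite. The use of stopping times for unbiased estimation with a restricted range comes from sequential analysis [16] and Bernoulli factories [17].

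## 4 Consequences

### 4.1 Regularizers built from small SVDs

One might hope to replace a large trace norm by many small ones. Consider

$$\Omega(W)=\min\Big\{\sum_{i\ge1}\|L_i(z)\|_{\sigma,1}:\ L_0(z)=W\Big\},$$

where the maps $L_i$ are linear. Suppose that the matrices $L_i(z)$, $i\ge1$, have at most $b$ rows each and $N$ columns in total. The case $b=1$ includes the overlapping and latent group lasso. Larger $b$ allows trace norms of submatrices and of sketches.

**Corollary 4.1.** *If this regularizer has distortion at most $\alpha$, then $5^bN\ge c\exp(cn/\alpha^4)$.*

At constant distortion, therefore, either $N$ is exponential in $n$ or some term has a number of rows proportional to $n$.

### 4.2 The positive semidefinite cone

The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it. Gaussian width below is taken in the space of symmetric matrices, as in [2].

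**Corollary 4.2.** *Let $n\ge2$ and $\alpha\ge1$. A polytope that contains all unit-trace positive semidefinite $n\times n$ matrices and has Gaussian width at most $\alpha\sqrt n$ has extension complexity at least $\exp(cn/\alpha^4)$.*

## 5 Conclusion

For square matrices and any constant distortion, discretizing the rank-one lift of [1] is optimal among all finite lifts, up to the constant in the exponent. The bound concerns lifts fixed before the data are seen, so it shows what lifted coordinate descent gains by generating coordinates from the gradient.

We have not determined the dependence on a growing distortion. Our lower bound has exponent $n/\alpha^4$ and our upper bound has exponent $n/\alpha^2$. For $\alpha$ beyond about $n^{1/5}$, the lower bound of [3] remains the stronger one.

# Supplementary Material—Appendix

## A Proofs for lifts

This appendix assumes Theorem 3.4, which is proved in Appendix B.

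**Proof of Proposition 2.1.** Since $\phi\ge0$, the inequalities between the regularizers pass to the optimal values. Conversely, take $\phi(W)=|W-W_0|^2/2$. As $\lambda\to0$, the two optimal values divided by $\lambda$ tend to $\Omega(W_0)$ and $\|W_0\|_{\sigma,1}$, by convergence of Moreau envelopes. □

**Proof of Proposition 3.1.** Assume $d=n$, and first consider $b\times k$ matrices. For $0<\eta<1$, take an $\eta$-net $\mathcal U$ of the unit sphere of $\mathbb R^b$ with at most $(1+2/\eta)^b$ points. The norm

$$X\mapsto\min\Big\{\sum_{u\in\mathcal U}|z_u|:\ X=\sum_{u\in\mathcal U}uz_u^\top\Big\}$$

has dual norm $\max_{u\in\mathcal U}|G^\top u|$, which lies between $(1-\eta)\|G\|_{\sigma,\infty}$ and $\|G\|_{\sigma,\infty}$.

By [5], some matrix $R$ with at most $C_\eta k$ rows satisfies $|z|\le\|Rz\|_1\le|z|/(1-\eta)$ on $\mathbb R^k$. Use the positive and negative parts of the vectors $Rz_u$ as coordinates, constraining each difference to the range of $R$. After rescaling the costs, this is a lift of distortion at most $(1-\eta)^{-2}$ and size at most $2C_\eta k(1+2/\eta)^b$. Taking $b=n$ proves the first claim. Taking $\eta=1/2$ gives

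$$N_4(b,k)\le Ck5^b.\tag{3}$$

For the second claim, split the rows of $W$ evenly into $s=\min\{n,\lfloor\alpha^2/16\rfloor\}$ blocks $W_i$. Then

$$\|W\|_{\sigma,1}\le\sum_i\|W_i\|_{\sigma,1}\le\sqrt s\,\|W\|_{\sigma,1}.$$

The last inequality holds for rank-one matrices by Cauchy–Schwarz, and hence for all matrices. Apply (3) to each block. □

**Proof of Theorem 3.2.** If $\Omega(W)\le1$, then $\Omega^\circ(G)\ge\langle G,W\rangle_+$, so $|W|\le\sqrt{2\pi}\,\mathcal G(\Omega)$. Thus $\Omega^\circ$ is Lipschitz with this constant. The Gaussian Poincaré inequality gives

$$\|\Omega^\circ\|_2\le\sqrt{1+2\pi}\,\mathcal G(\Omega)\le3\alpha\sqrt n.$$

For each $G$, the linear form $\theta\mapsto\Omega^\circ(G)\langle\kappa,\theta\rangle-\langle G,W_\theta\rangle$ is nonnegative on $\mathcal V\cap\mathbb R^N_+$. By Farkas' lemma, it agrees on $\mathcal V$ with $\langle g(G),\theta\rangle$ for some $g(G)\in\mathbb R^N_+$. Let $f(u,v)\in\mathbb R_+^N$ attain the minimum that defines $\Omega(vu^\top)$. Choosing vectors of least Euclidean norm makes both maps semialgebraic, hence measurable. Then

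$$S:=\Omega(vu^\top)\,\Omega^\circ(G)-v^\top Gu=\sum_{i=1}^Nf_i(u,v)\,g_i(G).$$

Since $0\le\Omega(vu^\top)\le|v|$, we have $\|S\|_2\le3\alpha n+\sqrt n\le4\alpha n$. Discard the terms that vanish almost everywhere. The others satisfy $\|f_i\|_2\|g_i\|_2=\|f_ig_i\|_2\le\|S\|_2$.

Set $A=6\alpha$ and $D=\lfloor c_0n/A^4\rfloor$. If $D<24$, then $n/\alpha^4$ is bounded, and the trivial bound $N\ge2$ suffices. Otherwise, note that $\mathcal B(v^\top Gu)=An$ and apply both parts of Theorem 3.4:

$$-N2^{-D/4}\cdot4\alpha n\ \le\ \mathcal B(S)\ \le\ 3\alpha n-An=-3\alpha n.$$

Hence $N\ge\frac34\,2^{D/4}\ge2^{D/5}$. □

**Proof of Theorem 3.3.** Proposition 3.1 gives the upper bound. The matrices $M_i$ span $\mathbb R^{d\times k}$, so $N\ge dk$. Requiring $W_\theta$ to vanish outside an $n\times n$ corner only changes $\mathcal V$. The resulting lift has the same size and has Gaussian complexity at most $2\alpha\sqrt n$, so

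$$N_\alpha(d,k)\ge\exp(cn/\alpha^4).\tag{4}$$

The two lower bounds together give the claim. □

**Proof of Corollary 4.1.** Since $\Omega$ is a norm, $L_0$ vanishes on the common kernel of the other maps. So $W$ is a linear function of $(L_i(z))_{i\ge1}$, and this tuple ranges over a subspace. Replace each trace norm by the lift in (3). The result is a lift of size at most $C5^bN$ and distortion at most $4\alpha$. Apply (4). □

**Proof of Corollary 4.2.** Let $n'=\lfloor n/2\rfloor$, and map a symmetric matrix to twice an off-diagonal $n'\times n'$ block. The image $P'$ of the polytope contains every normalized rank-one matrix, so it contains the trace-norm ball. By Jensen's inequality, its Gaussian width is at most $\sqrt2\,\alpha\sqrt n\le3\alpha\sqrt{n'}$.

If the extension complexity is $N$, then $P'$ is an affine image of a bounded set $\{y\in\mathbb R_+^N:Ey=b\}$. The coordinates $(y,t)$, the subspace $Ey=tb$ and the cost $t$ form a lift of size $N+1$ whose unit ball is $P'$. Apply Theorem 3.2, using $N\ge2$ to absorb the extra coordinate. □

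## B Proof of almost positivity

### B.1 Notation and standard facts

For a function $f(u,v)$, write $f_u=f(u,\cdot)$ and

$$\|f\|_{p,2}=\big(\mathbb E_u\|f_u\|_2^p\big)^{1/p}.$$

Let $g_\ell$ be the component of Hermite degree $\ell$ of a function $g$, and let $F_-=\max\{-F,0\}$. Define

$$(Pg)(u,v)=\mathbb E[g(G)\mid Gu=v],\qquad Kg=\sum_{\ell\le D}A^\ell Pg_\ell .$$

Then $\mathcal B(fg)=\langle f,Kg\rangle$. For fixed $u$, the map $P$ is a contraction in $L^2$ and preserves Hermite degree. Consequently, for any $h(u,v)$ and $\Delta(u,G)$,

$$|\mathcal B(h\Delta)|\le A^D\|h\|_2\|\Delta\|_2.\tag{5}$$

We use four standard facts.

**(F1)** In the Gaussian Sobolev space, $\langle\nabla f,\nabla g\rangle=\sum_\ell\ell\langle f_\ell,g_\ell\rangle$. If $F$ is a polynomial, then $F_-$ belongs to this space and $\nabla F_-=-\mathbf 1_{F<0}\nabla F$.

**(F2)** A Hilbert-valued Gaussian polynomial $X$ of pure Hermite degree $\ell$ satisfies $\|X\|_p\le p^{\ell/2}\|X\|_2$ for $p\ge2$. The scalar case is in [18, Ch. 5], and Minkowski's inequality extends it.

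**(F3)** For a unit vector $a$, we have $\Pr_u(|\langle a,u\rangle|>s)\le2e^{-ns^2/2}$ [19].

**(F4)** The time $\tau$ at which a standard Brownian motion with drift $\mu$ first reaches 1 has the possibly defective density $(2\pi s^3)^{-1/2}e^{-(1-\mu s)^2/(2s)}$. Its Laplace transform is $\mathbb Ee^{-x\tau}=\exp(\mu-\sqrt{\mu^2+2x})$ [20, Sec. 3.5]. Integrating the transform against $dx$ and $x\,dx$ gives

$$\mathbb E\tau^{-1}=e^{\mu-|\mu|}(1+|\mu|),\qquad\mathbb E\tau^{-2}=e^{\mu-|\mu|}(3+3|\mu|+\mu^2).$$

### B.2 Low degrees are contracted

**Lemma B.1.** *For $1\le\ell\le n$ and $p\ge2$,*

$$\|Pg_\ell\|_{p,2}\le\Big((2\ell/n)^{1/4}+(p\ell/n)^{1/2}\Big)^\ell\|g_\ell\|_2 .$$

*Proof.* Identify $g_\ell$ isometrically with a symmetric tensor $T\in(\mathbb R^n\otimes\mathbb R^n)^{\otimes\ell}$. Conditioning on $Gu$ contracts each column index with $u$, so $\|(Pg_\ell)_u\|_2=|Tu^{\otimes\ell}|$. For a standard Gaussian $x\in\mathbb R^n$, polar coordinates give

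$$\|Tu^{\otimes\ell}\|_p\le n^{-\ell/2}\|Tx^{\otimes\ell}\|_p.$$

Expand in Wick products:

$$x^{\otimes\ell}=\sum_{I\subseteq[\ell]}\mathbb E[x^{\otimes I}]\otimes{:}\,x^{\otimes I^c}{:}\,.$$

Only sets $I$ of even size $s$ contribute. For an independent copy $x'$,

$$|\mathbb Ex^{\otimes s}|^2=\mathbb E\langle x,x'\rangle^s=(s-1)!!\;n(n+2)\cdots(n+s-2)\le(2\ell n)^{s/2}.$$

The term of $Tx^{\otimes\ell}$ indexed by $I$ therefore has $L^2$ norm at most $|T|(2\ell n)^{s/4}\sqrt{(\ell-s)!}$. By (F2), its $L^p$ norm is at most $|T|(2\ell n)^{s/4}(p\ell)^{(\ell-s)/2}$. Sum over $I$ using the binomial theorem. □

### B.3 A nonnegative estimator of an inner product

For $0<\varepsilon\le1$, put $q=64/\varepsilon^2$, $r=q/(q-1)$, and

$$\delta=\sup\big\{\|(Kg)_-\|_{q,2}:\ g\ge0,\ \|g\|_2\le1\big\}.$$

Then $\delta\le A^D$, and Hölder's inequality gives

$$\mathcal B(fg)\ge-\delta\|f\|_{r,2}\|g\|_2\qquad\text{for all }f,g\ge0.\tag{6}$$

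**Lemma B.2.** *There is an absolute constant $C_0$ such that, for all square-integrable $h(u,v)\ge0$ and $a(G)\in\mathbb R^n$,*

$$\mathcal B\big(h\cdot(2\varepsilon|a|-\langle a,u\rangle)\big)\ge-C_0\Big(\varepsilon\delta\|h\|_{r,2}+A^De^{-n\varepsilon^2/128}\|h\|_2\Big)\|a\|_2 .$$

*Proof.* Assume $h\ne0$. Let $\hat a=a/|a|$, taking a fixed unit vector where $a=0$. Call $(u,G)$ *good* if $|\langle\hat a,u\rangle|\le\varepsilon/2$. By (F3), for each $G$ the bad vectors $u$ have the same probability $p_0\le2e^{-n\varepsilon^2/8}$.

**The estimator.** Let $Y$ be a path in $\mathbb R^n$. Under $\mathbf E_0$ it is standard Brownian motion, and under $\mathbf E_u$ it has drift $u/\varepsilon$. Up to time $j$, the likelihood ratio is

$$L_j(u)=\exp\big(\langle u,Y_j\rangle/\varepsilon-j/(2\varepsilon^2)\big).$$

It satisfies $\mathbf E_0L_j=1$ and $\mathbf E_0L_j^2=e^{j/\varepsilon^2}$. Define

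$$\tau=\inf\{s:\ s-\langle\hat a,Y_s\rangle=1\},\qquad w_j=\tau^{-1}\mathbf 1_{j-1<\tau\le j}.$$

The weight $w_j$ depends only on $G$ and on the path up to time $j$. Apply (F4) with $\mu=1-\langle\hat a,u\rangle/\varepsilon$. For good pairs, $\mu\in[1/2,3/2]$, and so

$$\sum_{j\ge1}\mathbf E_uw_j=2-\langle\hat a,u\rangle/\varepsilon,\qquad\mathbf E_uw_j+\mathbf E_uw_j^2\le Ce^{-j/8}.$$

For all pairs, $\sum_j\mathbf E_uw_j\le3/\varepsilon$ and $\mathbf E_uw_j^2\le C/\varepsilon^2$.

With $J=\lceil n\varepsilon^2\rceil$, write

$$2\varepsilon|a|-\langle a,u\rangle=\varepsilon\sum_{j\le J}\mathbf E_0\big[L_j(u)\,|a|w_j\big]+\Delta(u,G).\tag{7}$$

Then $|\Delta|\le C|a|e^{-J/8}$ on good pairs, and $|\Delta|\le6|a|$ everywhere. By (5),

$$|\mathcal B(h\Delta)|\le CA^De^{-n\varepsilon^2/16}\|h\|_2\|a\|_2.\tag{8}$$

**The cost of each term.** For a fixed path, $hL_j$ is a nonnegative function of $(u,v)$, and $|a|w_j$ is a nonnegative function of $G$. Put $R_j=\||a|w_j\|_2$. Fubini's theorem applies because $\mathbf E_uw_j\le3/\varepsilon$, so (6) gives

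$$\mathcal B\big(h\,\mathbf E_0[L_j|a|w_j]\big)\ge-\delta\,\mathbf E_0\big[\|hL_j\|_{r,2}R_j\big].\tag{9}$$

Let $\nu$ be the probability measure on the sphere with density $\|h_u\|_2^r/\|h\|_{r,2}^r$. Put $X_p=\|L_j\|_{L^p(\nu)}$. Then $\|hL_j\|_{r,2}=\|h\|_{r,2}X_r$ and $X_r\le X_1^{1-2/q}X_2^{2/q}$. Hölder's inequality gives

$$\mathbf E_0[X_rR_j]\le(\mathbf E_0X_1R_j^2)^{1/2}(\mathbf E_0X_1)^{1/2-2/q}(\mathbf E_0X_2)^{2/q}\le e^{j/64}(\mathbf E_0X_1R_j^2)^{1/2}.$$

Changing measure back, we get

$$\mathbf E_0X_1R_j^2=\mathbb E_G\Big[|a|^2\int\mathbf E_uw_j^2\,d\nu(u)\Big].$$

For each $G$, Hölder's inequality bounds the $\nu$-measure of the bad vectors by

$$\big(\|h\|_2/\|h\|_{r,2}\big)^rp_0^{1-r/2}\le\big(\|h\|_2/\|h\|_{r,2}\big)^2p_0^{2/5}.$$

Splitting the integral into good and bad vectors yields

$$\mathbf E_0\big[\|hL_j\|_{r,2}R_j\big]\le Ce^{j/64}\Big(e^{-j/16}\|h\|_{r,2}+\varepsilon^{-1}e^{-n\varepsilon^2/40}\|h\|_2\Big)\|a\|_2 .$$

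Sum over $j\le J$, and use $1/40-1/64>1/128$ and $\delta\le A^D$. With (7)–(9), this proves the lemma. □

### B.4 The most negative pair

**Proof of Theorem 3.4.** Fix

$$\varepsilon=\frac1{4(C_0+1)A},$$

and take $q,r,\delta$ as in Sec. B.3. Thus $q$ is a constant multiple of $A^2$. If $c_0$ is small enough, Lemma B.1 gives

$$A^\ell\|Pg_\ell\|_{2q,2}\le2^{-\ell}\|g_\ell\|_2\qquad(0\le\ell\le D+1).\tag{10}$$

Different degrees are orthogonal for each $u$. The triangle inequality in $L^q$ therefore gives

$$\|Kg\|_{2q,2}\le\|g\|_2.\tag{11}$$

This proves the first assertion. By (6), it remains to show that $\delta\le2^{-D/4}$. Suppose that $\delta>2^{-D/4}$.

**Step 1: an extremal pair.** The function $Kg$ depends on finitely many Hermite coefficients of $g$. By weak compactness, the supremum defining $\delta$ is attained at some $g\ge0$ with $\|g\|_2=1$. Put

$$F=Kg,\qquad\rho(u)=\|(F_u)_-\|_2/\delta,\qquad f=\rho^{q-2}F_-/\delta .$$

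The function $\rho$ is bounded and $\mathbb E\rho^q=1$. Hence $\|f\|_{r,2}=1$ and $\mathcal B(fg)=-\delta$.

Let $F^*=K^*f$, which is a polynomial in $G$. By (6), $\|F^*_-\|_2\le\delta$. Also $\delta=-\langle F^*,g\rangle\le\langle F^*_-,g\rangle$. Equality must therefore hold in Cauchy–Schwarz, so $g=F^*_-/\delta$.

**Step 2: a two-sided bound on the supports.** For $f'$ vanishing outside $\{f>0\}$, define the Hilbert norm

$$[f']^2=\mathbb E_u\big[\mathbf 1_{\rho>0}\,\rho^{2-q}\|f'_u\|_2^2\big].$$

Then $[f]=1$. Hölder's inequality and $\mathbb E\rho^q=1$ give $\|f'\|_{r,2}\le[f']$. For such $f'$, and for $g'$ vanishing outside $\{g>0\}$, consider the continuous quadratic form

$$Q(f',g')=\delta[f']^2+\delta\|g'\|_2^2+2\mathcal B(f'g').$$

By (6), it is nonnegative on nonnegative pairs. It vanishes at $(f,g)$.

Let $\xi(u,v)$ and $\zeta(G)$ be bounded. The quadratic polynomial $t\mapsto Q(f+t\xi f,\,g+t\zeta g)$ vanishes at 0 and is nonnegative near 0. Its leading coefficient $Q(\xi f,\zeta g)$ is thus nonnegative. Pairs $(\xi f,\zeta g)$ are dense, so $Q\ge0$ on its whole domain. Rescaling and changing signs, we obtain

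$$|\mathcal B(f'g')|\le\delta\,[f']\,\|g'\|_2\tag{12}$$

for all $f',g'$ with these supports.

**Step 3: an energy identity.** Write $\partial_i$ for the derivative in $v_i$, and $\nabla_i$ for the gradient in the $i$th row of $G$. Gradients of $f$ and $F$ are taken in $v$ only. By (F1),

$$\nabla f=-\rho^{q-2}\mathbf 1_{F<0}\nabla F/\delta,\qquad\nabla g=-\mathbf 1_{F^*<0}\nabla F^*/\delta.$$

Both gradients have the supports required in (12). By (F1) again, $\langle\nabla f,\nabla F\rangle$ and $\langle\nabla F^*,\nabla g\rangle$ both equal $\sum_{\ell\le D}\ell A^\ell\langle f,Pg_\ell\rangle$. Therefore

$$\sum_{\ell\le D}\ell A^\ell\langle f,Pg_\ell\rangle=-\delta\beta^2,\qquad\text{where }\ \beta^2=\sum_i[\partial_if]^2=\|\nabla g\|_2^2.$$

We need two crude estimates. First, $K1=1$, so $\mathcal B(f\cdot\mathbb Eg)\ge0$. By (11) and the Poincaré inequality,

$$\delta\le|\mathcal B(f\cdot(g-\mathbb Eg))|\le\|g-\mathbb Eg\|_2\le\beta.\tag{13}$$

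Second, $F_u$ has degree at most $D$, so $\|\nabla f_u\|_2\le\sqrt D\,(\|F_u\|_2/\delta)^{q-1}$. By (11),

$$\|\nabla f\|_2\le\sqrt D\,\delta^{1-q}.\tag{14}$$

Now $Pg_\ell(u,v)=\mathbb E_G\,g_\ell\big(vu^\top+G(I-uu^\top)\big)$. For fixed $u$, differentiation gives $\partial_iPg_\ell=P\langle\nabla_ig_\ell,u\rangle$. Since $\nabla_i$ lowers Hermite degree by one,

$$A\sum_i\mathcal B\big(\partial_if\,\langle\nabla_ig,u\rangle\big)=\sum_{\ell=1}^{D+1}\ell A^\ell\langle f,Pg_\ell\rangle\le-\delta\beta^2+(D+1)2^{-D-1}.\tag{15}$$

Here (10) bounds the term $\ell=D+1$.

**Step 4: conclusion.** For $a=\nabla_ig$, write

$$\partial_if\,\langle a,u\rangle=(\partial_if)_+\big(2\varepsilon|a|+\langle a,u\rangle\big)+(\partial_if)_-\big(2\varepsilon|a|-\langle a,u\rangle\big)-2\varepsilon|\partial_if|\,|a|.$$

Apply Lemma B.2 to the first two terms and (12) to the third. Sum over $i$ using Cauchy–Schwarz. The left side of (15) is then at least

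$$-2(C_0+1)A\varepsilon\,\delta\beta^2-2C_0A^{D+1}e^{-n\varepsilon^2/128}\|\nabla f\|_2\,\beta .$$

Since $2(C_0+1)A\varepsilon=1/2$, comparison with (15) gives

$$\delta\beta^2\le(D+1)2^{-D}+4C_0A^{D+1}e^{-n\varepsilon^2/128}\|\nabla f\|_2\,\beta.$$

Divide by $\delta\beta^2$ and use (13) and (14):

$$1\le(D+1)2^{-D}\delta^{-3}+4C_0\sqrt D\,A^{D+1}e^{-n\varepsilon^2/128}\delta^{-q-1}.$$

As $\delta>2^{-D/4}$ and $D\ge24$, the first term is at most $(D+1)2^{-D/4}<1/2$. The second is at most $\exp(CA^2D-cn/A^2)$, with constants that do not depend on $c_0$. Since $n\ge A^4D/c_0$, this is also below $1/2$ when $c_0$ is small enough. The contradiction proves the theorem. □
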